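\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Col}{Col}

\begin{document}

\title{Pseudoskeleton Approximations in the Hamming Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how pseudoskeleton (CUR) decompositions over arbitrary fields withstand the corruption of entries. Every matrix that differs from one of rank at most $r$ in $e$ entries has a skeleton approximation, built from at most $r$ rows and columns, with at most $(2r+1)e$ wrong entries. The constant is sharp over every infinite field. For chidori approximations of tensors with a fixed number $n$ of modes, the best constant has order $r^{n-1}$ over every field. The latter result depends on the choice of generalized inverses: with Moore--Penrose pseudoinverses, no bound independent of the dimensions holds.
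\end{abstract}

\maketitle

\section{Introduction}

A pseudoskeleton approximation of a matrix $A$ is a product $CXR$ in which $C$ consists of columns of $A$ and $R$ of rows of $A$ \cite{GTZ}. When $X$ is the inverse of the submatrix $U$ where these meet, one speaks of a skeleton. The cases in which such a product reproduces $A$ exactly were characterized in \cite{HH}, and their tensor analogues in \cite{CHHN}. Hamm \cite{Hamm} showed that this exact theory works over any field and with any generalized inverses.

The approximation theory has mostly been developed for real and complex matrices. For instance, the best skeleton of order at most $r$ is within a factor $(r+1)^2$ of the best rank-$r$ approximation, both in the Chebyshev norm \cite{GT} and in the squared Frobenius norm \cite{ZO}; see \cite{EKN} for a recent survey. These norms are not available over a general field, but one can always count wrong entries. The resulting distance to the matrices of rank at most $r$ is the rigidity of Valiant \cite{Valiant}. Corrupted entries are also the subject of robust CUR methods \cite{RCUR,RTCUR}, which are designed for real data with an incoherent low-rank part and well-spread outliers.

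This note asks whether a matrix or tensor that has low rank apart from a few entries must have a pseudoskeleton decomposition apart from a few entries. We make no assumption on the field, the low-rank part, or the location of the errors.

The closest earlier results concern column selection. Bringmann, Kolev, and Woodruff \cite[Lemma 2]{BKW} showed that a real matrix has $r$ columns $C$ for which some product $CZ$ is optimal in Hamming distance up to a factor $r+1$. Dan et al.\ \cite{Dan} found the best such factor over $\F_2$. In both works $Z$ is unrestricted, whereas a skeleton is determined by the selected rows and columns, errors included. Selecting columns and then rows in this manner gives a factor $(r+1)^2$. We show that the losses from the two selections can be made to add, which gives the sharp factor $2r+1$. For tensors we determine the order of the best factor, and find that the choice of generalized inverses, which is immaterial in the exact theory, becomes essential. These are existence results, as our selections make use of a nearest low-rank matrix or tensor.

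Section \ref{SEC:Prelim} fixes notation and recalls the exact theory. Section \ref{SEC:Matrix} treats matrices, and Section \ref{SEC:Tensor} treats tensors.

\section{Preliminaries}\label{SEC:Prelim}

We write $\F$ for a field, $[n]=\{1,\dots,n\}$, and $\Id$ for an identity matrix; $r$ is a positive integer. For $A\in\F^{m\times n}$, $I\subset[m]$, and $J\subset[n]$, we set $C=A(:,J)$, $R=A(I,:)$, and $U=A(I,J)$. Empty index sets are allowed and give the zero approximation. A \emph{generalized inverse} of $U$ is any $U^\sim$ with $UU^\sim U=U$. The number of nonzero entries of an array is denoted $\|\cdot\|_0$.

\begin{definition}
The \emph{rigidity} of $A$ is $\rho_r(A):=\min\{\|A-B\|_0:\rank(B)\le r\}$.
\end{definition}

\begin{definition}
The \emph{greedy basis} of the rows of a matrix $M$ is the set $K$ of indices of those rows that are not linear combinations of earlier rows. The greedy basis of the columns is defined in the same way.
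\end{definition}

Thus $M=VM(K,:)$ for a unique $V$, and this matrix satisfies $V(K,:)=\Id$ and $V(x,i)=0$ for $x<i$. We recall part of the characterization of exact decompositions.

\begin{theorem}[{\cite[Theorem 3.1]{Hamm}}]\label{THM:Exact}
Over any field, the following are equivalent:
\begin{enumerate}[(i)]
\item $\rank(U)=\rank(A)$
\item $A=CU^\sim R$ for some $U^\sim$
\item $A=CU^\sim R$ for every $U^\sim$.
\end{enumerate}
\end{theorem}

In particular, $\rho_r(A)=0$ exactly when $A$ equals one of its skeletons of order at most $r$. Our aim is a quantitative form of this statement.

\section{Skeleton Approximations of Matrices}\label{SEC:Matrix}

The main result for matrices is the following.

\begin{theorem}\label{THM:Matrix}
Let $\F$ be any field and $A\in\F^{m\times n}$. There are $I$ and $J$ with $|I|=|J|\le r$ such that $U$ is invertible and
\[\|A-CU^{-1}R\|_0\le(2r+1)\rho_r(A).\]
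\end{theorem}

The nonzero entries of $A-CU^{-1}R$ are those of the Schur complement $A/U$. Hence, minimizing over invertible submatrices of order at most $r$,
\[\rho_r(A)\le\min_U\|A/U\|_0\le(2r+1)\rho_r(A).\]
The first inequality is trivial, and underlies adaptive rank testing (see \cite[Section 3]{Parnas}). The second is sharp by Theorem \ref{THM:Sharp} below.

\subsection{Lemmata on the selection of columns and rows}

Fix $B$ of rank $b\le r$ with $\|A-B\|_0=\rho_r(A)$, and let $E_y$ be the support of column $y$ of $A-B$. Permute the columns so that $|E_1|\le\dots\le|E_n|$, and let $J'=\{j_1<\dots<j_b\}$ be the greedy basis of the columns of $B$. Put $\delta_0=0$, $D_0=\emptyset$, and
\[\delta_s=|E_{j_s}|,\qquad D_s=E_{j_1}\cup\dots\cup E_{j_s}\qquad(1\le s\le b).\]
The \emph{level} of column $y$ is $s(y)=|\{t:j_t\le y\}|$. The $\delta_s$ are nondecreasing, and
\begin{equation}\label{EQN:Level}
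\delta_{s(y)}\le|E_y|,\qquad |D_{s(y)}|\le s(y)|E_y|.
\end{equation}

Write $B=B(:,J')Z$, and set $M=A(:,J')Z$ and $a=\rank(M)\le r$. If rows $i_1,\dots,i_a$ form a basis of the row space of $M$, we let $L_k$ be the set of rows of $M$ outside the span of rows $i_1,\dots,i_{k-1}$. Then $L_1\supset\dots\supset L_{a+1}=\emptyset$.

\begin{lemma}\label{LEM:Support}
For every such basis $I=\{i_1,\dots,i_a\}$, there is $J\subset J'$ for which $U$ is invertible and the following holds. If none of $i_1,\dots,i_{k-1}$ lies in $E_y\cup D_{s(y)}$, then column $y$ of $A-CU^{-1}R$ is supported in $E_y\cup D_{s(y)}\cup L_k$.
\end{lemma}

\begin{proof}
We have $A-M=(A-B)-(A-B)(:,J')Z$, and $Z(j,y)=0$ for $j>y$. So column $y$ of $A-M$ is supported in $E_y\cup D_{s(y)}$.

Write $M=WM(I,:)$, so that column $l$ of $W$ is supported in $L_l$. The matrix $A(:,J')=M(:,J')$ has rank $a$ and equals $WA(I,J')$. Hence some $J\subset J'$ makes $U$ invertible, and $C=WU$. Therefore
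\[A-CU^{-1}R=(A-M)-W(A-M)(I,:).\]
By hypothesis, column $y$ of the last term is a combination of columns $k,\dots,a$ of $W$, which are supported in $L_k$.
\end{proof}

We will choose the rows at random, in the spirit of the nearest codeword algorithm of \cite{BK}. Two demands compete. For the sake of the columns of level at least $s$ we would like to avoid $D_s$, but doing so concentrates the choice on fewer rows, which can harm the columns of lower level. The following rule decides when to stop avoiding $D_s$.

Suppose that $i_1,\dots,i_{k-1}$ have been drawn from sets of sizes $\mu_1,\dots,\mu_{k-1}$, and put $h_k=\sum_{l<k}1/\mu_l$. Call $s\in\{0,\dots,b\}$ \emph{active at step $k$} if
\begin{equation}\label{EQN:Active}
L_k\setminus D_s\ne\emptyset\qquad\text{and}\qquad\delta_s\left(h_k+\frac1{|L_k\setminus D_s|}\right)\le1.
\end{equation}
If $s$ is active at step $k$, then every $s'\le s$ is active at every step $k'\le k$. Level $0$ is active at steps $1,\dots,a$, and no level is active at step $a+1$. For $k\le a$, let $\ell_k$ be the largest active level, draw $i_k$ uniformly from $L_k\setminus D_{\ell_k}$, and let $\mu_k$ be the size of this set. A possible outcome $(i_1,\dots,i_a)$ is called a \emph{run}. Every run is a basis of the rows of $M$.

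For the next two lemmata, fix a column $y$ and write
\[s=s(y),\qquad e=|E_y|,\qquad x_k=|L_k\setminus D_s|.\]
The $x_k$ are nonincreasing. Let $\kappa\le a+1$ be the first step at which $s$ is not active, and for $k\le\kappa$ set
\[\Phi_k=x_\kappa+\sum_{k\le l<\kappa}\frac e{\mu_l}(x_l-x_\kappa).\]

\begin{lemma}\label{LEM:Run}
Every run satisfies $\Phi_1\le(a+b-s)e$.
\end{lemma}

\begin{proof}
Suppose that level $t$ is active for the last time at step $k$. Then $\delta_t\le\delta_{\ell_k}$, so \eqref{EQN:Active} gives
\[\sum_{l:\,\ell_l\ge t}\frac{\delta_t}{\mu_l}\le\delta_{\ell_k}\left(h_k+\frac1{\mu_k}\right)\le1.\]
If $t$ is never active, the sum is empty. For $l<\kappa$ we have $\ell_l\ge s$ and $x_l\le\mu_l+\sum_{s<t\le\ell_l}\delta_t$. It follows that $\sum_{l<\kappa}x_l/\mu_l\le\kappa-1+b-s$, whence
\[\Phi_1\le(\kappa-1+b-s)e+x_\kappa(1-eh_\kappa).\]
If $x_\kappa=0$, we are done because $\kappa-1\le a$. Otherwise $\kappa\le a$, and the inequality in \eqref{EQN:Active} fails for $s$ at step $\kappa$. Together with \eqref{EQN:Level}, this yields
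\[x_\kappa(1-eh_\kappa)\le x_\kappa(1-\delta_sh_\kappa)<\delta_s\le e,\]
and the bound again follows.
\end{proof}

\begin{lemma}\label{LEM:Mean}
Let $\tau$ be the first $k<\kappa$ with $i_k\in E_y$, or $\tau=\kappa$ if there is none. Then $\mathbb E[x_\tau]\le(a+b-s)e$.
\end{lemma}

\begin{proof}
The history $i_1,\dots,i_{k-1}$ determines whether $\tau\ge k$ and whether $\kappa=k$. We show by downward induction on $k$ that every history with $\tau\ge k$ extends to a run for which
\[\mathbb E[x_\tau\mid i_1,\dots,i_{k-1}]\le\Phi_k.\]
If $\kappa=k$, which includes the case $k=a+1$, both sides equal $x_k$ for every extension. Otherwise let $p\le e/\mu_k$ be the conditional probability that $i_k\in E_y$. If $p=1$, the left side is $x_k$, and every extension has $\Phi_k\ge x_k$.

If $p<1$, choose the possible value of $i_k$ outside $E_y$ that maximizes the conditional expectation of $x_\tau$, and extend this longer history by the induction hypothesis. The resulting run has $\Phi_{k+1}\ge x_\kappa$, so
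\[\mathbb E[x_\tau\mid i_1,\dots,i_{k-1}]\le px_k+(1-p)\Phi_{k+1}\le\Phi_{k+1}+p(x_k-x_\kappa)\le\Phi_k.\]
Now take $k=1$ and apply Lemma \ref{LEM:Run}.
\end{proof}

\subsection{Proof of Theorem \ref{THM:Matrix}}

\begin{proof}
Draw $I$ by the rule above, which does not depend on $y$, and take $J$ from Lemma \ref{LEM:Support}. Fix a column $y$. For $k<\tau$ we have $i_k\notin E_y$, and also $i_k\notin D_s$ because $\ell_k\ge s$. By Lemma \ref{LEM:Support}, column $y$ of $A-CU^{-1}R$ has at most $e+|D_s|+x_\tau$ nonzero entries. By \eqref{EQN:Level} and Lemma \ref{LEM:Mean}, the expectation of this number is at most
\[e+se+(a+b-s)e\le(2r+1)|E_y|.\]
Summing over $y$ gives $\mathbb E\|A-CU^{-1}R\|_0\le(2r+1)\rho_r(A)$, so some run satisfies the required bound.
\end{proof}

\subsection{Sharpness}

Over an infinite field, the constant cannot be lowered even by allowing an arbitrary middle factor and any fixed number of rows and columns.

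\begin{theorem}\label{THM:Sharp}
Let $\theta=1$ if $\F$ is infinite, and $\theta=(q^r-q^{r-1})/(q^r-1)$ if $\F=\F_q$. For every integer $p$ and every $\eps>0$, there is a matrix $A$ over $\F$ with $\rho_r(A)>0$ such that
\[\|A-CXR\|_0\ge(2r\theta+1-\eps)\rho_r(A)\]
whenever $|I|,|J|\le p$ and $X\in\F^{|J|\times|I|}$.
\end{theorem}

\begin{proof}
We use a two-sided variant of the examples in \cite{BKW,Dan}. For arbitrarily large $N$ there is $G\in\F^{N\times r}$ with $\|Gz\|_0\ge w:=\theta N-r$ for all $z\ne0$. Indeed, over an infinite field take a Vandermonde matrix with distinct nodes, and over $\F_q$ let each nonzero vector of $\F_q^r$ occur equally often as a row. Set $A=GG^T+\Id$. Then $0<\rho_r(A)\le N$ for $N>2r$.

Put $G_I=G(I,:)$ and $P_I=\Id(:,I)$, and similarly for $J$. With $\Theta=G_J^TXG_I$,
\[CXR-A=G(\Theta-\Id)G^T+P_JXG_IG^T+GG_J^TXP_I^T+P_JXP_I^T-\Id.\]
Let $Y=[N]\setminus(I\cup J)$. The three middle terms vanish on $Y\times Y$. If $\Theta\ne\Id$, the first term has at least $w^2$ nonzero entries, so $\|CXR-A\|_0\ge w^2-4pN-N$.

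If $\Theta=\Id$, then $XG_I$ has rank $r$ and thus at least $r$ nonzero rows. Only the second term contributes on $J\times Y$, where it has at least $r(w-2p)$ nonzero entries. There are likewise $r(w-2p)$ on $Y\times I$, and $N-2p$ on the diagonal of $Y\times Y$. In both cases the claim follows for large $N$.
\end{proof}

Over $\F_q$, the best constant therefore lies between $2r\theta+1$ and $2r+1$, where $\theta>1-1/q$. These agree for $r=1$; we do not know the exact value for $r\ge2$.

\section{Chidori Approximations of Tensors}\label{SEC:Tensor}

\subsection{Tensor preliminaries}

Let $\T\in\F^{d_1\times\dots\times d_n}$ with $n\ge2$. The columns of the unfolding $\T_{(m)}$ are the mode-$m$ fibers, indexed by $g\in\prod_{l\ne m}[d_l]$. When $m$ is understood, $(x,g)$ denotes position $x$ of fiber $g$. Modewise products are given by $(\T\times_mV)_{(m)}=V\T_{(m)}$. We let $\rho_r(\T)$ be the minimum of $\|\T-\B\|_0$ over tensors with $\rank(\B_{(m)})\le r$ for all $m$.

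Following \cite{CHHN,Hamm}, for $I_m\subset[d_m]$ set
\[\mathcal R=\T(I_1,\dots,I_n),\qquad C_m=\T_{(m)}\Bigl(:,\prod_{l\ne m}I_l\Bigr),\qquad U_m=\mathcal R_{(m)}.\]
A \emph{chidori approximation of order at most $r$} is a tensor
\[\widehat\T=\mathcal R\times_{m=1}^nC_mU_m^\sim,\]
where $|I_m|\le r$ for all $m$ and the $U_m^\sim$ are generalized inverses. By \cite[Theorem 4.2]{Hamm}, $\widehat\T=\T$ for one choice of these inverses if and only if this holds for all choices.

\subsection{Bounds for generalized chidori approximations}

\begin{theorem}\label{THM:Upper}
Over any field, every $n$-mode tensor $\T$ has a chidori approximation of order at most $r$ with
\[\|\T-\widehat\T\|_0\le2^{n(n+5)}\,r^{n-1}\rho_r(\T).\]
\end{theorem}

\begin{theorem}\label{THM:Lower}
For each $n\ge2$ there is $\eps_n>0$ with the following property. For every field and every $r$, there is an $n$-mode tensor $\T$ with $\rho_r(\T)>0$ all of whose chidori approximations of order at most $r$ satisfy
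\[\|\T-\widehat\T\|_0\ge\eps_nr^{n-1}\rho_r(\T).\]
\end{theorem}

We have not optimized the dependence on $n$. For the upper bound, we order the indices so that the harmful errors are confined to a small upward closed set, and then carry out elimination on its complement.

Fix $\B$ attaining $\rho_r(\T)$, and let $E$ be the support of $\T-\B$. For $S\subset[n]$ and $x\in\prod_{m\in S}[d_m]$, let $c_S(x)$ be the number of elements of $E$ whose coordinates in $S$ equal $x$; thus $c_\emptyset=|E|$. Given a linear order on each $[d_m]$, let $K_m$ be the greedy basis of the rows of $\B_{(m)}$, put $K_S=\prod_{m\in S}K_m$, and define
\[c_S^*(x)=\max\{c_S(i):i\in K_S,\ i\le x\}.\]
Here tuples are compared coordinatewise, and $\max\emptyset=0$. For $x\in[d_m]$, let $\lambda(x)$ be the number of indices $x'\ge x$ in that mode.

\begin{lemma}\label{LEM:Order}
The orders can be chosen so that, for every nonempty $S\subset[n]$,
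\[\sum_xc_S^*(x)\le2^{n(n+3)}r^{|S|-1}|E|.\]
\end{lemma}

\begin{proof}
Once mode $m$ is ordered, split $K_m$ into classes according to the value of $\lfloor\log_2\lambda(i)\rfloor$, and let $\omega(i)$ be $\lambda(i)$ divided by the size of the class of $i$. For every nondecreasing $h\ge0$,
\begin{equation}\label{EQN:Weights}
\sum_{i\in K_m}\omega(i)h(i)\le4\sum_{x\in[d_m]}h(x).
\end{equation}
It suffices to check this for the indicator of $\{x\ge x_0\}$. Class $u$ then contributes at most $2^{u+1}$, and contributes only if $2^u\le\lambda(x_0)$, which proves \eqref{EQN:Weights}.

For $i\in K_S$, let $\omega(i)$ and $\lambda(i)$ be the products of the values at the coordinates of $i$. Call a product of classes a \emph{cell}, and let $\bar c_S(i)$ be the mean of $c_S$ on the cell containing $i$. Set $\sigma_S=\sum_{i\in K_S}\omega(i)c_S(i)$, so that $\sigma_\emptyset=|E|$. The number of tuples lying above some member of a given cell is at most $2^{|S|}\lambda(i)$, for each $i$ in that cell. Summing over cells gives
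\begin{equation}\label{EQN:Cells}
\sum_y\ \max_{i\in K_S,\,i\le y}\bar c_S(i)\le2^{|S|}\sigma_S.
\end{equation}

We order the modes one at a time. Suppose that modes $1,\dots,m-1$ have been ordered. For $S\subset[m-1]$, $S'=S\cup\{m\}$, and $x\in[d_m]$, put
\[\alpha_S(x)=\sum_{i\in K_S}\frac{\omega(i)c_{S'}(i,x)}{\sigma_S},\qquad\beta_S(x)=\sum_{i\in K_S}\frac{c_{S'}(i,x)}{r^{|S|}\bar c_S(i)},\]
with $0/0=0$. Since $\sum_xc_{S'}(i,x)=c_S(i)$ and $|K_S|\le r^{|S|}$, each of these functions has sum at most $1$. So $h=\sum_{S\subset[m-1]}(\alpha_S+\beta_S)$ has sum at most $2^n$. Order $[d_m]$ so that $h$ is nondecreasing.

By \eqref{EQN:Weights}, $\sigma_{S'}=\sigma_S\sum_{j\in K_m}\omega(j)\alpha_S(j)\le2^{n+2}\sigma_S$. By induction, $\sigma_S\le2^{(n+2)|S|}|E|$ for all $S$. Moreover, if $(i,j)\in K_{S'}$ and $j\le x$, then
\[c_{S'}(i,j)\le r^{|S|}\bar c_S(i)\beta_S(j)\le r^{|S|}\bar c_S(i)h(x).\]
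With \eqref{EQN:Cells}, this gives
\[\sum_{y,x}c^*_{S'}(y,x)\le r^{|S|}\,2^n\,2^{|S|}\sigma_S\le2^{n(n+3)}r^{|S'|-1}|E|.\]
Every nonempty subset of $[n]$ occurs as some $S'$.
\end{proof}

Fix these orders. Let $Q$ be the set of positions $x$ for which either $c^*_{[n]}(x)=1$ or
\[\lambda(x_m)\le r\,c^*_{[n]\setminus\{m\}}\bigl((x_l)_{l\ne m}\bigr)\quad\text{for some }m.\]
The set $Q$ is upward closed and contains $E\cap K_{[n]}$. By Lemma \ref{LEM:Order},
\begin{equation}\label{EQN:Q}
|Q|\le(n+1)2^{n(n+3)}r^{n-1}|E|.
\end{equation}
Let $H$ be the complement of $Q$. For a mode-$m$ fiber $g$, put $H_g=\{x:(x,g)\in H\}$ and $E_g=\{x:(x,g)\in E\}$. Each $H_g$ is an initial segment of $[d_m]$, and by the definition of $Q$,
\begin{equation}\label{EQN:Room}
r|E_g|\le d_m-|H_g|\qquad\text{if }g\in K_{[n]\setminus\{m\}}\text{ and }H_g\ne\emptyset.
\end{equation}
Let $\M$ be the tensor equal to $\B$ on $H$ and to $\T$ on $Q$. Then $\T-\M$ is supported in $E$ and vanishes on $K_{[n]}$.

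We select fibers by a version of rank profile elimination (cf.\ \cite{DPS}) restricted to $H$. List the mode-$m$ fibers by nonincreasing $|H_g|$, breaking ties lexicographically. If $g'\le g$ and $g'\ne g$, then $g'$ precedes $g$ in this list. Let $J_m$ consist of those $g$ for which $\M_{(m)}(H_g,g)$ is not a linear combination of the vectors $\M_{(m)}(H_g,g')$ with $g'$ preceding $g$. Put $F_m=\M_{(m)}(:,J_m)$, let $I_m$ be the greedy basis of the rows of $F_m$, and set $G_m=F_m(I_m,:)$.

\begin{lemma}\label{LEM:Elim}
The matrix $G_m$ is invertible. With $V_m=F_mG_m^{-1}$, the following hold:
\begin{enumerate}[(i)]
\item $I_m\subset K_m$, and $G_m^{-1}(f,i)\ne0$ implies $i\in H_f$
\item $V_m(x,i)=0$ for $x<i$, and $\M(x,g)=\sum_{i\in I_m}V_m(x,i)\M(i,g)$ for $x\in H_g$
\item if entry $f$ of $G_m^{-1}\M_{(m)}(I_m,g)$ is nonzero, then $H_f\supset H_g$
\item $J_m\subset\prod_{l\ne m}I_l$.
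\end{enumerate}
\end{lemma}

\begin{proof}
Let $0\ne z\in\F^{J_m}$, and let $f^*$ be the last fiber in its support. By the definition of $J_m$, the vector $F_mz$ does not vanish identically on $H_{f^*}$. It agrees there with $\B_{(m)}(:,J_m)z$, since $H_{f^*}\subset H_f$ whenever $z(f)\ne0$. In particular $F_m$ has independent columns, so $G_m$ is invertible. As $I_m$ is a greedy basis, the first nonzero entry of $V_m(:,i)$ is in position $i$.

(i): Apply these remarks to $z=G_m^{-1}(:,i)$, for which $F_mz=V_m(:,i)$. Since $H_{f^*}$ is an initial segment, it contains $i$. Hence so does every $H_f$ with $z(f)\ne0$. The vector $\B_{(m)}(:,J_m)z$ also has its first nonzero entry in position $i$, so $i\in K_m$.

(ii) and (iii): By induction along the list, $\M_{(m)}(:,g)=F_mz+v$, where $v$ vanishes on $H_g$ and $z$ is supported on fibers no later than $g$. Thus
\[G_m^{-1}\M_{(m)}(I_m,g)=z+G_m^{-1}v(I_m).\]
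Multiplying by $F_m$ gives (ii), because $V_mv(I_m)$ vanishes on $H_g$. If $z(f)\ne0$, then $H_f\supset H_g$ by the order of the list. If entry $f$ of $G_m^{-1}v(I_m)$ is nonzero, then (i) provides an element of $H_f\setminus H_g$, and again $H_f\supset H_g$. This proves (iii).

(iv): Suppose that $g_l\notin I_l$, and let $g^i$ be $g$ with $g_l$ replaced by $i$. Part (ii) for mode $l$ gives
\[\M(x,g)=\sum_{i\in I_l,\,i<g_l}V_l(g_l,i)\M(x,g^i)\qquad\text{for all }x\in H_g.\]
Each of these $g^i$ precedes $g$, so $g\notin J_m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Upper}]
By Lemma \ref{LEM:Elim}(i), $|I_m|\le r$ and $\mathcal R=\M(I_1,\dots,I_n)$. By (iv), $G_m$ is a column submatrix of $U_m$. Let $U_m^\sim$ have $G_m^{-1}$ in the rows indexed by $J_m$ and zeros elsewhere. This is a right inverse of $U_m$, hence a generalized inverse, and
\[C_mU_m^\sim=V_m+N_m,\qquad N_m:=(\T-\M)_{(m)}(:,J_m)G_m^{-1}.\]
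Expanding the product gives
\[\widehat\T=\sum_{S\subset[n]}\mathcal Z_S,\qquad\mathcal Z_S:=\mathcal R\times_{m\in S}N_m\times_{m\notin S}V_m.\]
Since $H$ is downward closed, applying Lemma \ref{LEM:Elim}(ii) in each mode in turn shows that $\mathcal Z_\emptyset=\M$ on $H$. Thus $\|\T-\mathcal Z_\emptyset\|_0\le|E|+|Q|$. We will show that $\|\mathcal Z_S\|_0\le|Q|$ for every nonempty $S$.

Enumerate $\bigcup_{f\in J_m}E_f$ by going through $J_m$ in list order, and let $\psi_m$ send the $k$-th element to the $k$-th largest index of $[d_m]$. This map is injective. Every $f\in J_m$ satisfies the hypotheses of \eqref{EQN:Room}, so the number $k$ of an element of $E_f$ is at most
\[\sum_{f'\in J_m\text{ no later than }f}\frac{d_m-|H_{f'}|}r\le d_m-|H_f|.\]
Consequently,
\begin{equation}\label{EQN:Psi}
\psi_m(x)\notin H_f\qquad\text{whenever }f\in J_m\text{ and }x\in E_f.
\end{equation}

Fix $m\in S$, and suppose that $\mathcal Z_S(x)\ne0$. Then there is $g\in\prod_{l\ne m}I_l$ with
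\[(N_mU_m)(x_m,g)\prod_{l\in S\setminus\{m\}}N_l(x_l,g_l)\prod_{l\notin S}V_l(x_l,g_l)\ne0.\]
In particular, $x_l$ is in the domain of $\psi_l$ for all $l\in S$. Put $x'_l=\psi_l(x_l)$ for $l\in S$, and $x'_l=x_l$ otherwise.

By Lemma \ref{LEM:Elim}(iii), $x_m\in E_f$ for some $f\in J_m$ with $H_f\supset H_g$, so $(x'_m,g)\in Q$ by \eqref{EQN:Psi}. For $l\in S\setminus\{m\}$, part (i) gives $f\in J_l$ with $x_l\in E_f$ and $g_l\in H_f$, so $x'_l>g_l$ by \eqref{EQN:Psi}. For $l\notin S$, part (ii) gives $x'_l\ge g_l$. As $Q$ is upward closed, $x'\in Q$. The map $x\mapsto x'$ is injective, and therefore $\|\mathcal Z_S\|_0\le|Q|$.

Altogether $\|\T-\widehat\T\|_0\le|E|+2^n|Q|$. The theorem follows from \eqref{EQN:Q} and the inequality $n+2\le2^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Lower}]
For $n=2$, a chidori approximation has the form $CXR$, and Theorem \ref{THM:Sharp} applies. Let $n\ge3$. We always have
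\begin{equation}\label{EQN:Rank}
\rank(\widehat\T_{(m)})\le\rank(U_m)\le|I_m|\le r,
\end{equation}
so $\|\T-\widehat\T\|_0\ge\rho_r(\T)$. After decreasing $\eps_n$, we may therefore assume that $r$ is large in terms of $n$.

Put $k=\lfloor r/2\rfloor$, $t=\lfloor k/n\rfloor$, and $d=k+t$. There are $\eta\in(0,1)$, depending only on $n$, and a $k$-dimensional subspace $W\subset\F^d$ whose nonzero vectors have at least $\eta d$ nonzero entries. This is Varshamov's argument \cite{Varshamov}, which we recall. Since $t/d\to1/(n+1)$, we can fix $\eta$ so small that $u=\lfloor\eta d\rfloor$ satisfies $\binom du<2^{t-u}$ for large $r$. Over any field, $\F^t$ is then not a union of $\binom du$ subspaces of dimension at most $u$. So we can choose the columns of a $t\times d$ matrix successively, each outside the span of any $u$ or fewer earlier ones. Take $W$ inside its kernel.

Let $w_1,\dots,w_{r-k}$ be nonzero vectors spanning $W$. Index each mode by a disjoint union $X\cup Y_1\cup\dots\cup Y_{r-k}$, where $X=[d]$ and $|Y_j|=d^n$. Set $\B(x)=w_j(x_m)$ if $x_m\in X$ and all other coordinates of $x$ lie in $Y_j$, and let the remaining entries be zero. Since $n\ge3$, each nonzero fiber of $\B$ is either some $w_j$, extended by zero, or a multiple of some indicator $\mathbf 1_{Y_j}$. Thus
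\[\Col(\B_{(m)})=\Lambda:=W\oplus\operatorname{span}\{\mathbf 1_{Y_1},\dots,\mathbf 1_{Y_{r-k}}\}.\]
This space has dimension $r$ and is spanned by fibers that do not meet $X^n$. Obtain $\T$ from $\B$ by placing a $1$ at each position $(x,\dots,x)$ with $x\in X$. Then $\rho_r(\T)\le d$. Also $\rho_r(\T)>0$, because $\Col(\T_{(m)})$ contains both $\Lambda$ and $\F^X$.

Suppose that $\|\T-\widehat\T\|_0<d^n$. In each mode, the slices of $\T$ indexed by $Y_j$ coincide. So do the corresponding rows of $C_m$, and hence the corresponding slices of $\widehat\T$. An error outside $X^n$ would thus be repeated $d^n$ times, so there is none. It follows that $\Col(\widehat\T_{(m)})\supset\Lambda$. By \eqref{EQN:Rank}, these spaces are equal and $U_m$ has full row rank $r$. Hence $U_mU_m^\sim=\Id$ and $\widehat\T(I_1,\dots,I_n)=\mathcal R$.

The columns of $U_m$ are therefore restrictions of vectors of $\Lambda$, so the restriction map $\Lambda\to\F^{I_m}$ is bijective. Its injectivity on $W$ gives $|I_m\cap X|\ge k$. Each $I_m$ thus omits at most $t$ points of $X$. Since $nt<d$, some $x\in X$ belongs to every $I_m$, and $\widehat\T(x,\dots,x)=1$.

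So the restriction of $\widehat\T$ to $X^n$ is a nonzero tensor with all its fibers in $W$. By induction on the number of modes, such a tensor has at least $(\eta d)^n$ nonzero entries. In all cases, then,
\[\|\T-\widehat\T\|_0\ge(\eta d)^n-d\ge(\eta^nd^{n-1}-1)\rho_r(\T),\]
which suffices because $d\ge r/2$.
\end{proof}

\subsection{Moore--Penrose pseudoinverses}

The generalized inverses in the proof of Theorem \ref{THM:Upper} use at most $r$ of the fibers in each $C_m$. The pseudoinverses in the original chidori decomposition \cite{CHHN} may use them all, and then a single wrong entry can spoil every choice of indices.

\begin{proposition}
For each $N\ge2$ there is a real tensor $\T$ of size $(N+1)\times(N+1)\times(N+1)$ with $\rho_2(\T)=1$ such that:
\begin{enumerate}[(i)]
\item some chidori approximation of order at most $2$ has one wrong entry
\item every chidori approximation of order at most $2$ formed with the pseudoinverses $U_m^\dagger$ has at least $N-1$ wrong entries.
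\end{enumerate}
\end{proposition}

\begin{proof}
Index each mode by $\{0,\dots,N\}$. Let $\B(x)$ be $1$ if $x$ has an even number of nonzero coordinates, and $0$ otherwise. Obtain $\T$ by changing the entry at $(1,0,0)$ to $1$. All unfoldings of $\B$ have rank $2$, while $\T_{(1)}$ has rank $3$, so $\rho_2(\T)=1$.

(i): Take $I_m=\{0,2\}$ for all $m$. The columns $(2,2)$ and $(0,2)$ of $U_m$ form an identity matrix. Let $U_m^\sim$ be the right inverse supported on these two fibers. The changed entry is then not used, and $\widehat\T=\B$.

(ii): Suppose that there are fewer than $N-1$ errors. In both $\T$ and $\widehat\T$, slices $2,\dots,N$ of mode $1$ coincide, as do slices $1,\dots,N$ of each other mode. So errors can occur only at $(0,0,0)$ and $(1,0,0)$. The identity matrices found in (i) then persist in the unfoldings of $\widehat\T$, and \eqref{EQN:Rank} shows that each $U_m$ has full row rank $2$.

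Hence $I_2$ and $I_3$ each consist of $0$ and a nonzero index. The distinct rows of $C_1$ are the independent vectors
\[(1,0,0,1),\qquad(1,1,1,0),\qquad(0,1,1,0),\]
where the first coordinate belongs to the fiber $(0,0)$, and $U_1$ consists of two of them. The mode-$1$ unfolding of $\widehat\T(:,I_2,I_3)$ is $C_1U_1^\dagger U_1$. Therefore the error in the remaining row is nonzero and orthogonal to both rows of $U_1$. By the location of the errors, it is a multiple of $(1,0,0,0)$. This is impossible, since at least one row of $U_1$ begins with $1$.
\end{proof}

\end{document}
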